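Claude

*Autonomous unpublished manuscript*

*Research article*

# Precompact trajectories of continuous pseudomonotone operators in Hilbert spaces are asymptotic to rigid rotations: Application to the inertial viscosity extragradient method

**Abstract:** We study the flow $\dot x\in-F(x)-N_{\mathcal K}(x)$, which is the small-step limit of extragradient methods for smooth equilibrium problems. For monotone $F$ the flow is nonexpansive, and a theorem of Dafermos and Slemrod says that it acts on its limit sets by affine isometries. Pseudomonotone flows need not be nonexpansive. We prove that the same rigidity nevertheless holds after a change of time, in every real Hilbert space. If $F$ is continuous and pseudomonotone on a closed convex set $\mathcal K$, then each precompact trajectory is asymptotic in norm, after a bi-Lipschitz change of time, to an orbit of a one-parameter orthogonal group centred at a solution. The limit set may span an infinite-dimensional space, and $F$ need not be Lipschitz or weakly continuous. As an application, we describe the cluster points of precompact inertial viscosity extragradient sequences when the steps vanish and dominate the viscosity weights. An example shows that these sequences can approach a circle instead of a solution.

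**Keywords:** equilibrium problems; pseudomonotone operators; Hilbert spaces; limit sets; viscosity method

**Mathematics Subject Classification:** 47H05, 34G25, 47J20, 65K15

## 1. Introduction

Throughout, $\mathcal K$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$. For a bifunction $f$ vanishing on the diagonal, the equilibrium problem asks for $p\in\mathcal K$ with

$$f(p,y)\ge0,\qquad\forall y\in\mathcal K. \tag{1.1}$$

Its solution set is written $EP(f,\mathcal K)$.

Tran et al. [15] adapted the extragradient method to pseudomonotone bifunctions. Hieu [8] obtained strong convergence with a Halpern step, and Shehu et al. [12] added inertia. Suantai et al. [13] then used a contraction $V$ in place of the anchor:

$$\begin{cases}w_i=\alpha_iV(x_i)+(1-\alpha_i)x_i+\theta_i(x_i-x_{i-1}),\\ y_i=\arg\min_{y\in\mathcal K}\{\lambda_if(w_i,y)+\frac12\|y-w_i\|^2\},\\ z_i=\arg\min_{y\in\mathcal K}\{\lambda_if(y_i,y)+\frac12\|y-w_i\|^2\},\\ x_{i+1}=(1-\tau)w_i+\tau z_i.\end{cases} \tag{1.2}$$

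Their convergence theorem imposes no positive lower bound on the steps $\lambda_i$. Vanishing steps are delicate even for monotone bifunctions: for a resolvent iteration, Sulaver [14] showed that the sharp scale is $\alpha_i=o(\lambda_i^2)$. If we only require $\lambda_i\to0$ and $\alpha_i=o(\lambda_i)$, the limiting dynamics of (1.2) are

$$\dot x\in-F(x)-N_{\mathcal K}(x), \tag{1.3}$$

where $F(x)$ is the gradient of $f(x,\cdot)$ at $x$ and $N_{\mathcal K}$ is the normal cone. One is led to ask what a pseudomonotone flow can do when it does not converge.

For maximal monotone operators, which may be multivalued, Dafermos and Slemrod [4] gave the answer: the flow acts on its limit sets by affine isometries. This is the closest earlier result, and [11] surveys the surrounding theory. Its proof rests on the nonexpansiveness of the flow, which is lost under pseudomonotonicity. Stability of equilibria and periodic orbits of projected systems are studied in [10] and [3].

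Bianchi et al. [2] showed that if $F$ and $-F$ are both pseudomonotone on $\mathbb R^n$, then $F$ is a positive function times an affine map with skew-symmetric linear part. This suggests the form of the answer. However, it concerns maps on the whole space, whereas the convex hull of a compact limit set has empty interior in infinite dimensions.

In this paper we prove the following (Theorem 3.10). *If $F$ is continuous and pseudomonotone, then every precompact trajectory of (1.3) satisfies*

$$\|x(t)-p-U(\sigma(t))\xi\|\to0, \tag{1.4}$$

*where $p$ is a solution, $U$ is a strongly continuous orthogonal group on a closed subspace containing $\xi$, and $\sigma$ is a bi-Lipschitz change of time.* Section 4 applies this to (1.2).

The proof compares trajectories after changing their clocks, an idea from orbital stability theory [7]. Complete trajectories that stay close turn out to be parallel, so normal hyperplanes match their points. If this matching fails to close up around a small triangle, the trajectories are screw lines in the sense of [9]. A spanning disc shows that such a triangle exists unless the limit set is planar. The dichotomy is modelled on the "flat or homogeneous" theorem of Gromoll and Grove [5] for smooth metric foliations, and the disc is suggested by Haefliger's argument on closed transversals [6]. We have no smooth foliation, and we prove the required statements directly.

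## 2. Preliminaries

A bifunction $f$ is *pseudomonotone* on $\mathcal K$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in\mathcal K$. We assume the following.

**Condition 2.1.** (B1) $f$ is pseudomonotone on $\mathcal K$, $f(x,x)=0$, and $f(x,\cdot)$ is convex.

(B2) There is a continuous map $F:\mathcal K\to\mathcal H$ such that $\lim_{s\downarrow0}f(x,x+s(y-x))/s=\langle F(x),y-x\rangle$ for all $x,y\in\mathcal K$.

Since $\langle F(x),y-x\rangle\le f(x,y)$, the operator $F$ is pseudomonotone:

$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),x-y\rangle\le0. \tag{2.1}$$

Conversely, every continuous $F$ satisfying (2.1) arises from $f(x,y)=\langle F(x),y-x\rangle$. For a closed convex set $D\subset\mathcal K$, put

$$\operatorname{Sol}(D)=\{p\in D:\langle F(p),y-p\rangle\ge0\ \ \forall y\in D\}.$$

Then $\operatorname{Sol}(\mathcal K)=EP(f,\mathcal K)$.

A *$D$-trajectory* is a locally absolutely continuous curve $x$ in $D$, defined on a nondegenerate interval, such that for almost every $t$,

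$$\langle\dot x(t)+F(x(t)),y-x(t)\rangle\ge0,\qquad\forall y\in D. \tag{2.2}$$

It is *complete* if it is defined on $\mathbb R$, and *precompact* if its range has compact closure. A $\mathcal K$-trajectory lying in $D$ is a $D$-trajectory. The constant $D$-trajectories are the points of $\operatorname{Sol}(D)$. A *time change* is an increasing homeomorphism of $\mathbb R$ or of $[0,\infty)$.

Taking $y=x(s)$ in (2.2) and letting $s\to t$ from both sides gives

$$\|\dot x\|^2=-\langle F(x),\dot x\rangle,\qquad\|\dot x\|\le\|F(x)\|\quad\text{a.e.} \tag{2.3}$$

For locally Lipschitz curves, (2.2) is equivalent to

$$\|x(t)-y\|^2-\|x(s)-y\|^2\le2\int_s^t\langle F(x(r)),y-x(r)\rangle\,dr,\qquad s\le t,\ y\in D. \tag{2.4}$$

**Lemma 2.2.** (i) *The $D$-trajectories in a fixed compact subset of $D$ are uniformly Lipschitz, and their locally uniform limits are $D$-trajectories.*

(ii) *If $D$ is compact, each of its points starts a $D$-trajectory on $[0,\infty)$.*

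*Proof.* Part (i) follows from (2.3) and (2.4). For (ii), let $L=\max_D\|F\|$ and $x_{j+1}=P_D(x_j-\varepsilon F(x_j))$, where $P_D$ is the metric projection. Then $\|x_{j+1}-x_j\|\le\varepsilon L$ and

$$\|x_{j+1}-y\|^2\le\|x_j-y\|^2+2\varepsilon\langle F(x_j),y-x_j\rangle+\varepsilon^2L^2,\qquad y\in D.$$

By the Arzelà–Ascoli theorem, the interpolating polygons have a limit along some sequence $\varepsilon\to0$. It satisfies (2.4). $\square$

Call a nonempty compact set $\Lambda\subset D$ *forward invariant* if each of its points starts a $D$-trajectory on $[0,\infty)$ in $\Lambda$. By Lemma 2.2(i), the closure of a precompact forward trajectory is forward invariant. Likewise, each point of the limit set at $+\infty$ or $-\infty$ of a precompact trajectory lies on a complete trajectory in that set. Write $R_\Lambda(z)=\max_{q\in\Lambda}\|z-q\|$.

**Lemma 2.3.** *Let $x$ be a $D$-trajectory and let $\Lambda\subset D$ be nonempty and compact.*

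(i) *If, for each $t$, some point of $\Lambda$ nearest to $x(t)$ starts a $D$-trajectory in $\Lambda$, then $\operatorname{dist}(x(t),\Lambda)$ is nonincreasing.*

(ii) *If every point of $\Lambda$ ends a $D$-trajectory in $\Lambda$, then $R_\Lambda(x(t))$ is nonincreasing.*

*Proof.* (i) Put $z=x(t)$, and let $q(\cdot)$ be a trajectory in $\Lambda$ starting at a nearest point $q$. By (2.4),

$$0\le\|q(s)-z\|^2-\|q-z\|^2\le2s\langle F(q),z-q\rangle+o(s).$$

Hence $\langle F(z),q-z\rangle\le0$ by (2.1), and so $\|x(t+s)-q\|^2\le\|z-q\|^2+o(s)$. Thus the continuous function $\operatorname{dist}(x(\cdot),\Lambda)^2$ has nonpositive upper right Dini derivative everywhere.

(ii) Let $q$ be farthest from $z$, and use a trajectory ending at $q$. The same argument gives $\langle F(z),q-z\rangle\le0$. Therefore

$$R_\Lambda(x(t))^2-R_\Lambda(x(t-s))^2\le\|x(t)-q\|^2-\|x(t-s)-q\|^2\le o(s),$$

and the upper left Dini derivative is nonpositive. $\square$

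The *Chebyshev centre* of $\Lambda$ is the unique minimizer of $R_\Lambda$. It lies in the closed convex hull of $\Lambda$, which is compact.

**Lemma 2.4.** *Let $x$ be a precompact $D$-trajectory on $[0,\infty)$ or $\mathbb R$, with limit set $\Omega$ at $+\infty$.*

(i) *Every $D$-trajectory on $[0,\infty)$ in $\Omega$ is dense in $\Omega$.*

(ii) *The Chebyshev centre $p$ of $\Omega$ belongs to $\operatorname{Sol}(D)$.*

(iii) *If $x$ is complete, its distance to each compact forward invariant set is constant. In particular, $x(\mathbb R)\subset\Omega$.*

*Proof.* (i) Let $\Lambda$ be the closure of such a trajectory. Then $\operatorname{dist}(x(t),\Lambda)$ is nonincreasing and has lower limit zero, so $\Omega\subset\Lambda$.

(ii) Fix $y\in D$ and put $D'=\overline{\operatorname{conv}}(\Omega\cup\{y\})$. Along a $D'$-trajectory from $p$, the function $R_\Omega$ cannot increase. That trajectory is therefore constant, and $\langle F(p),y-p\rangle\ge0$.

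(iii) Let $A$ be the limit set at $-\infty$. The function $\operatorname{dist}(x(t),A)$ is nonincreasing and tends to zero at $-\infty$, so $x(\mathbb R)\subset A$. If $\Lambda$ is forward invariant, $\operatorname{dist}(x(t),\Lambda)$ has a limit at $-\infty$. Hence $\operatorname{dist}(\cdot,\Lambda)$ is constant on $A$. $\square$

The next two lemmas replace nonexpansiveness.

**Lemma 2.5.** *For precompact $D$-trajectories $x,y$ on $[0,\infty)$, there are continuous nondecreasing functions $s,t\ge0$ with $s(r)+t(r)=r$ and*

$$\|x(s(r))-y(t(r))\|\le\|x(0)-y(0)\|,\qquad r\ge0.$$

*Proof.* The functions $A(s,t)=\langle F(x(s)),y(t)-x(s)\rangle$ and $A'(s,t)=\langle F(y(t)),x(s)-y(t)\rangle$ have a common modulus of continuity $\omega$. Build a staircase from $(0,0)$ by increasing $s$ by $\varepsilon$ if $A\le0$, and increasing $t$ by $\varepsilon$ otherwise. In the second case $A'\le0$ by (2.1). By (2.4), the squared distance grows along the staircase at rate at most $2\omega(\varepsilon)$. Take a locally uniform limit along a sequence $\varepsilon\to0$. $\square$

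**Lemma 2.6.** *Let $Q\subset D\setminus\operatorname{Sol}(D)$ be compact and put $L=\max_Q\|F\|$. There are positive constants $\kappa\le L$, $T_0$, $d_0$ and $B$ with the following properties.*

(i) *Every $D$-trajectory in $Q$ satisfies*

$$\kappa|t-s|\le\|x(t)-x(s)\|\le L|t-s|\qquad\text{for }|t-s|\le T_0. \tag{2.5}$$

(ii) *Let $x,y$ be $D$-trajectories on $[0,\infty)$ in $Q$ with $\|x(0)-y(0)\|\le d$, where $0<d\le d_0$. Then some $B$-bi-Lipschitz time change $\phi$ satisfies $\|x(t)-y(\phi(t))\|\le Bd$ for all $t\ge0$.*

*Proof.* (i) By compactness there are $\delta,R>0$ such that each $z\in Q$ admits $y\in D$ with $\langle F(z'),y-z'\rangle\le-\delta$ and $\|y-z'\|\le R$ for all $z'\in Q$ within $\delta$ of $z$. Take $z=x(s)$. For $0\le t-s\le T_0=\delta/L$, inequality (2.4) gives $2\delta(t-s)\le2R\|x(t)-x(s)\|$.

(ii) Put $d_0=\kappa T_0/4$ and $\ell=4d/\kappa$. The increments of the functions in Lemma 2.5 over $[j\ell,(j+1)\ell]$ satisfy

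$$\Delta s+\Delta t=\ell,\qquad\kappa\Delta s\le L\Delta t+2d,\qquad\kappa\Delta t\le L\Delta s+2d.$$

Both increments are therefore at least $\kappa\ell/(4L)$. Let $\phi$ be piecewise linear with $\phi(s(j\ell))=t(j\ell)$. It is $(4L/\kappa)$-bi-Lipschitz, and $\|x-y\circ\phi\|\le d+L\ell$. $\square$

**Lemma 2.7.** [16] *Suppose that $a_i\ge0$ and $a_{i+1}\le(1-\gamma_i)a_i+\gamma_ib_i$, where $\gamma_i\in(0,1)$, $\sum\gamma_i=\infty$ and $\limsup b_i\le0$. Then $a_i\to0$.*

## 3. Main results

Fix a precompact $\mathcal K$-trajectory on $[0,\infty)$ whose limit set $\Omega$ is not a single point. By Lemma 2.4, $\Omega$ lies on a sphere about its Chebyshev centre, which is a solution. After a translation and a dilation, this is the unit sphere about $0$. Put

$$C=\overline{\operatorname{conv}}\,\Omega,\qquad\mathcal H_0=\overline{\operatorname{span}}\,\Omega,\qquad G=P_{\mathcal H_0}F|_C.$$

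The operators $F$ and $G$ have the same $C$-trajectories, and we apply Section 2 to $G$ on $C$. With $\Phi(z)=\max_{y\in\Omega}\langle z,y\rangle$, we have

$$\operatorname{dist}(z,\Omega)^2=1+\|z\|^2-2\Phi(z),\qquad R_\Omega(z)^2=1+\|z\|^2+2\Phi(-z). \tag{3.1}$$

These two functions and the norm are nonincreasing along $C$-trajectories. We first show that the constraint does not act on complete trajectories.

**Lemma 3.1.** *We have $\operatorname{Sol}(C)=\{0\}$. For $0<\mu<1$ and $y\in C$, the normal cone to $C$ in $\mathcal H_0$ at $\mu y$ is $\{0\}$.*

*Proof.* If $q\in\operatorname{Sol}(C)$, then $\|\cdot-q\|$ is constant on $\Omega$ by Lemma 2.4. Thus $\langle q,\cdot\rangle$ is constant on $C$. Since $0,q\in C$, we get $q=0$.

A normal vector at $\mu y$ is orthogonal to $y$, and hence is nonpositive on $C$. It suffices to exclude a nonzero $\nu\in\mathcal H_0$ with $\langle\nu,\cdot\rangle\ge0$ on $\Omega$.

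Given such a $\nu$, let $z$ be its projection onto the closed cone generated by $C$. Then $\langle z,\cdot\rangle\ge\langle\nu,\cdot\rangle$ on $\Omega$, so $\Phi(-z)\le0<\Phi(z)$. Choose $z_k\to z$ and $\varepsilon_k\downarrow0$ with $\varepsilon_kz_k\in C$. Let $\Lambda_k$ be the closure of a forward $C$-trajectory from $\varepsilon_kz_k$.

Fix $q\in\Omega$. The function $\operatorname{dist}(\cdot,\Lambda_k)$ is constant on $\Omega$, so some $y_k\in\Lambda_k$ satisfies $\|y_k-q\|\le\operatorname{dist}(\varepsilon_kz_k,\Omega)$. Also $R_\Omega(y_k)\le R_\Omega(\varepsilon_kz_k)$ and $\|y_k\|\le\varepsilon_k\|z_k\|$. By (3.1),

$$\langle y_k,q\rangle\ge\varepsilon_k\Phi(z_k)-O(\varepsilon_k^2),\qquad\Phi(-y_k)\le\varepsilon_k\Phi(-z_k)+O(\varepsilon_k^2).$$

A weak cluster point of $y_k/\varepsilon_k$ therefore defines a functional that is nonnegative on $\Omega$ and positive at $q$. By compactness, a finite sum of these functionals is positive on all of $\Omega$. This contradicts $0\in C$. $\square$

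In particular, $n(z)=-G(z)/\|G(z)\|$ is defined and continuous on $C\setminus\{0\}$.

**Lemma 3.2.** *Every nonzero complete $C$-trajectory $y$ has constant norm and satisfies $\dot y=-G(y)$. In particular, $\langle n(y),y\rangle=0$.*

*Proof.* The norm is constant by Lemma 2.4(iii). Consider a time, say $0$, at which $y$ is differentiable and (2.3) holds. By (2.5), $\dot y(0)\ne0$.

Let $z$ be a $C$-trajectory from $\mu y(0)$, where $0<\mu<1$. We have $\|z\|\le\mu\|y\|$, and Lemma 2.5 gives $\|z(s(r))-y(t(r))\|\le(1-\mu)\|y\|$. These inequalities force

$$z(s(r))=\mu y(t(r)).$$

Both curves are injective for small times by (2.5), so $s(r),t(r)>0$ for small $r>0$. Thus $z$ initially stays in $\mu C$, where $\dot z=-G(z)$ by Lemma 3.1. Comparing tangent directions gives $\dot y(0)/\|\dot y(0)\|=n(\mu y(0))$. Let $\mu\to1$ and use (2.3) for $G$. This proves the equation almost everywhere, and continuity of $G$ gives it everywhere. $\square$

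From now until Lemma 3.9, assume that $\dim\mathcal H_0\ge3$, possibly infinite.

**Lemma 3.3.** *There are a compact set $X$ with $\Omega\subset X\subset C$ and a number $m>0$ with two properties. Every loop in $C$ that stays within $1/16$ of $\Omega$ is contractible in $X$. Every $C$-trajectory starting in $X$ has norm at least $3m$.*

*Proof.* Take a finite $1/16$-net $\{a_j\}$ in $\Omega$. Since $C$ contains a three-dimensional simplex, some $q\in C$ lies outside all the spaces $\operatorname{span}\{a_j,a_k\}$. Let $X$ be the union of $\{z\in C:\operatorname{dist}(z,\Omega)\le1/2\}$ and the triangles $\operatorname{conv}\{q,a_j,a_k\}$ with $\|a_j-a_k\|\le1/2$. Then $0\notin X$.

Divide a loop as in the statement into arcs of diameter at most $1/16$. A straight-line homotopy in $X$ takes it to a polygon with vertices in the net and sides at most $1/2$. This polygon contracts to $q$ in $X$.

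For $z\in C$ we have $\Phi(z)\ge\|z\|^2$, so $\operatorname{dist}(z,\Omega)^2\le1-\|z\|^2$. Hence $\operatorname{dist}(\cdot,\Omega)\le1-3m$ on $X$ for some $m>0$. This bound persists along trajectories and implies the norm bound. $\square$

Put $Q=\{z\in C:\|z\|\ge m\}$, and take the constants of Lemma 2.6 for $Q$. Choose $0<\rho<m/100$ such that $\|n(z)-n(z')\|\le\kappa/(10L)$ whenever $z,z'\in Q$ and $\|z-z'\|\le100\rho$. By (2.3) and (2.5), trajectories in $Q$ satisfy $\langle n(y),\dot y\rangle\ge(\kappa/L)\|\dot y\|$. We obtain the following transversality property.

**(T)** While a $C$-trajectory $y$ in $Q$ stays within $100\rho$ of $z\in Q$, the function $\langle n(z),y\rangle$ is strictly increasing. If $y$ is complete, the derivative of this function with respect to arc length is at least $9/10$. The length of such an arc is then at most $10/9$ times its chord.

A *path* is a complete $C$-trajectory in $Q$ composed with a time change. For paths $a,b$, put $d(a,b)=\sup_t\|a(t)-b(t)\|$, and write $n(a)$ for the curve $t\mapsto n(a(t))$. We say that $b$ is *abreast of* $a$ if

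$$d(a,b)<\rho\quad\text{and}\quad\langle n(a(t)),b(t)\rangle=0\ \text{ for all }t.$$

Every path is abreast of itself.

**Lemma 3.4.** *Let $a,b$ be paths with $d(a,b)<\rho$. There is a time change $\phi$ such that $b^*=b\circ\phi$ has the following properties.*

(i) *Each of $a,b^*$ is abreast of the other, and $\|a(t)-b^*(t)\|$ is constant.*

(ii) *On the arc of $b$ extending a length $10\rho$ to each side of the parameter $t$, the point $b^*(t)$ is the only point orthogonal to $n(a(t))$ and the only point nearest to $a(t)$.*

(iii) *The length of $b$ between $t$ and $\phi(t)$ is at most $\frac{10}9|\langle n(a(t)),b(t)\rangle|\le\frac{10}9d(a,b)$.*

*Proof.* After a common time change, $a$ is parametrized by arc length. Write $b=\hat b\circ g$, with $\hat b$ parametrized by arc length. On the strip $|r-g(s)|\le10\rho$, define

$$\Delta(s,r)=\|a(s)-\hat b(r)\|,\qquad\delta(s)=\min_r\Delta(s,r).$$

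By (T), $\Delta(s,r)>\frac9{10}|r-g(s)|-\rho$. Thus $\Delta>8\rho$ on the boundary of the strip, and every minimizer satisfies $|r-g(s)|<3\rho$.

At a minimizer, $\langle G(\hat b(r)),a(s)-\hat b(r)\rangle=0$. Pseudomonotonicity gives $\partial_s\Delta^2\le0$ there. As in Lemma 2.3, the continuous function $\delta$ is nonincreasing.

We show that $\delta$ is constant. Fix $s_0$, a corresponding minimizer $r_0$, and $0<\eta<\min\{\rho,Bd_0\}$. Choose $s_j\to-\infty$ such that $a(s_j)$ and $b(s_j)$ converge. Fix $k$ so large that $s_k<s_0$, $g(s_k)<r_0$, and both sequences stay within $\eta/B$ of their $k$th terms from then on. For $j\ge k$, Lemma 2.6 gives increasing homeomorphisms

$$\phi_j:[s_k,\infty)\to[s_j,\infty),\qquad\psi_j:[g(s_k),\infty)\to[g(s_j),\infty)$$

with $\|a-a\circ\phi_j\|\le\eta$ and $\|\hat b-\hat b\circ\psi_j\|\le\eta$. Their Lipschitz constants are bounded independently of $j$, since trajectories in $Q$ have speed in $[\kappa,L]$.

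Follow the graph of $g$ from $s_k$ to $s_0$, and then move vertically to $(s_0,r_0)$. Along this curve $\Delta<4\rho$. Its image under $\phi_j\times\psi_j$ starts on the graph of $g$, and the corresponding distances stay below $6\rho$. The image therefore stays in the strip, and

$$\delta(\phi_j(s_0))\le\delta(s_0)+2\eta.$$

Since $\phi_j(s_0)\to-\infty$ and $\eta$ is arbitrary, $\delta(-\infty)\le\delta(s_0)$. Hence $\delta$ is constant.

Each minimizer is now an interior minimum of $\Delta^2$ in both variables. Consequently

$$\langle n(a(s)),\hat b(r)\rangle=\langle n(\hat b(r)),a(s)\rangle=0.$$

By (T), the vanishing of the first expression determines $r=r(s)$ uniquely, so $r(s)$ is continuous. The vanishing of the second makes $r(s)$ locally injective. Since $|r(s)-g(s)|<3\rho$, it is a time change. Take $\phi=g^{-1}\circ r$. This proves (i) and (ii), and (iii) follows from (T). $\square$

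We call $b^*$ the *alignment of $b$ with $a$*. If $b$ is already abreast of $a$, then $b^*=b$. Thus being abreast is a symmetric relation, and paths that are abreast keep a constant distance.

**Lemma 3.5.** *Let $y$ be a path of norm at least $2m$, and let $a$ be abreast of $y$. For $0<\mu<1$, the curve $a_\mu=(1-\mu)y+\mu a$ is a path abreast of $y$.*

*Proof.* Parametrize $y$ by arc length and put $d=d(y,a)$. Fix $t_0$ and let $J=[t_0-3\rho,t_0+3\rho]$. By (T), the arc $a(J)$ has length less than $10\rho$. Lemma 3.4 gives

$$\|y(s)-a(t)\|\ge d\quad(s,t\in J),\qquad\text{with equality only if }s=t. \tag{3.2}$$

Let $z$ be a $C$-trajectory from $a_\mu(t_0)$. For $0\le r\le\rho/(4L)$, it stays within $\rho/4$ of its initial point. The endpoints of $y(J)$ are at least $2.7\rho$ from $y(t_0)$, and $2.7\rho>2d+\rho/2$. Hence $z(r)$ is closer to $y(t_0)$ than to either endpoint of $y(J)$. It is also closer to $a(t_0)$ than to either endpoint of $a(J)$. Lemma 2.3(i) therefore yields

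$$\operatorname{dist}(z(r),y(J))\le\mu d,\qquad\operatorname{dist}(z(r),a(J))\le(1-\mu)d.$$

By (3.2), $z(r)=a_\mu(s)$ for some $s\in J$. The functional $\langle n(y(t_0)),\cdot\rangle$ increases strictly along $z$ and along $a_\mu|_J$. Thus $s$ is a continuous strictly increasing function of $r$.

Repeat this argument on successive time intervals. It shows that $z$ traverses the locally rectifiable curve $a_\mu|_{[t_0,\infty)}$ with speed in $[\kappa,L]$. The curve $a_\mu$ has infinite length in both directions, by (T) and its closeness to $y$. Let $t_0\to-\infty$, shifting time so that the parameter $0$ is reached at time $0$. The Arzelà–Ascoli theorem and Lemma 2.2(i) give a complete trajectory that traverses $a_\mu$. Finally, $\langle n(y),a_\mu\rangle=0$ by linearity. $\square$

For a path $y$ of norm at least $2m$, let $\mathcal L_y$ be the closed linear span, in the supremum norm, of the paths abreast of $y$. Its elements are continuous curves that are pointwise orthogonal to $n(y)$. Put

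$$\mathcal E_y=\mathcal L_y+\mathbb R\,n(y).$$

For a time change $\phi$, we have $\mathcal E_{y\circ\phi}=\{w\circ\phi:w\in\mathcal E_y\}$.

**Lemma 3.6.** *Let $y$ be a path of norm at least $2m$.*

(i) *The inner product of any two curves in $\mathcal E_y$ is independent of time.*

(ii) *Let $a$ be abreast of $y$, with norm at least $2m$. For each $w\in\mathcal L_y$, the function*

$$\beta=\frac{\langle w,n(a)\rangle}{\langle n(y),n(a)\rangle}$$

*is constant, and $w-\beta n(y)\in\mathcal L_a$.*

*Proof.* (i) Let $a,b$ be abreast of $y$, and form $a_\mu,b_\mu$ as in Lemma 3.5. For small $\mu$, let $b_\mu^*$ be the alignment of $b_\mu$ with $a_\mu$. At each fixed time, continuity of $n$ gives

$$\langle n(a_\mu),b_\mu\rangle=\mu\langle n(a_\mu),b-a\rangle=o(\mu).$$

By Lemma 3.4(iii), $b_\mu^*(t)=b_\mu(t)+o(\mu)$. Therefore

$$\|a(t)-b(t)\|=\lim_{\mu\downarrow0}\mu^{-1}\|a_\mu(t)-b^*_\mu(t)\|,$$

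and the right side is independent of $t$. Paths have constant norms, so $\langle a,b\rangle$ is constant. Part (i) follows by linearity, passage to limits, and orthogonality to the unit vector $n(y)$. In particular, a sequence in $\mathcal L_y$ that converges pointwise converges uniformly.

(ii) First let $w=b$ be a path abreast of $y$. For small $\mu$, let $b_\mu^*$ now be the alignment of $b_\mu$ with $a$. Since $\langle n(a),b_\mu\rangle=\mu\langle n(a),b\rangle$, Lemma 3.4(iii) gives, at each fixed time,

$$b_\mu^*=b_\mu+\ell_\mu\,(n(y)+o(1)),\qquad\ell_\mu=O(\mu),$$

where $\ell_\mu$ is a signed arc length. Taking the inner product with $n(a)$ shows that $\ell_\mu/\mu\to-\beta$. The curves $y+(b_\mu^*-y)/\mu$ belong to $\mathcal L_a$ and converge pointwise to $b-\beta n(y)$. By (i) for $a$, the limit belongs to $\mathcal L_a$.

This membership extends to all $w\in\mathcal L_y$ by linearity and continuity, because $\langle n(y),n(a)\rangle\ge9/10$. Finally,

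$$\beta(t)^2=\|w(t)-\beta(t)n(y(t))\|^2-\|w(t)\|^2$$

is constant by (i). Since $\beta$ is continuous, it is constant. $\square$

Let $y,a$ be abreast, with norms at least $2m$. Call the pair $(y,a)$ *twisted* if $\langle w,n(a)\rangle\not\equiv0$ for some $w\in\mathcal L_y$. By Lemma 3.6(ii), this inner product then never vanishes. A path $y$ of norm at least $3m$ is *twisted* if some pair $(y,a)$ is twisted. This property is unaffected by a time change.

**Lemma 3.7.** (i) *If $(y,a)$ is twisted, then so is $(a,y)$, and $\mathcal E_y=\mathcal E_a$. If it is not twisted, then $\mathcal L_y=\mathcal L_a$.*

(ii) *A twisted path $y$ belongs to twisted pairs $(y,a)$ with $d(y,a)$ arbitrarily small.*

(iii) *A path of norm at least $3m$ that is abreast of a twisted path is twisted.*

*Proof.* (i) Choose $w\in\mathcal L_y$ with $\beta\ne0$, and put $w'=w-\beta n(y)\in\mathcal L_a$. Then $\langle w',n(y)\rangle=-\beta$, so $(a,y)$ is twisted. By Lemma 3.6(ii), $w'-\beta'n(a)\in\mathcal L_y$ for a constant $\beta'\ne0$. Hence $n(a)\in\mathcal E_y$. The same lemma gives $\mathcal L_a\subset\mathcal L_y+\mathbb R\,n(a)$, so $\mathcal E_a\subset\mathcal E_y$. Equality follows by symmetry. If the pair is not twisted, all the constants vanish in both directions, and $\mathcal L_y=\mathcal L_a$.

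(ii) Let $(y,a)$ be twisted, and choose $w\in\mathcal L_y$ with $\langle w,n(a)\rangle>0$. Since $\langle w,n(y)\rangle=0$, Stieltjes integration with respect to arc length gives

$$\int_0^1\langle w,n(a_\mu)\rangle\,|da_\mu|=\int_0^1\langle w,da_\mu\rangle=\mu\int_0^1\langle w,n(a)\rangle\,|da|>0.$$

Thus $(y,a_\mu)$ is twisted for every $\mu\in(0,1)$.

(iii) Let $b$ be abreast of the twisted path $y$. If $(y,b)$ is twisted, use (i). Otherwise $\mathcal L_b=\mathcal L_y$. By (ii), choose a twisted pair $(y,a)$ with $d(a,b)<\rho$. Since $a\in\mathcal L_b$, the path $a$ is abreast of $b$, and $(b,a)$ is twisted. $\square$

**Lemma 3.8.** *If a twisted path $y$ is parametrized by arc length, then $\langle y(s),y(t)\rangle$ depends only on $t-s$.*

*Proof.* Let $0<\varepsilon<\rho/2$. By Lemmas 3.5 and 3.7, there are paths $a,b$ abreast of $y$, both within $\varepsilon$ of $y$, such that $\langle n(a),b\rangle$ never vanishes. Let $c=b\circ\phi$ be the alignment of $b$ with $a$. Then $\phi(t)\ne t$ for every $t$. In the chain

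$$y,\quad a,\quad c,\quad y\circ\phi,$$

consecutive paths are abreast.

By Lemma 3.4(iii), the arcs of $b$, $y$ and $a$ between $t$ and $\phi(t)$ lie within $6\varepsilon$ of $y(t)$. Thus (T) applies to them, and $|\phi(t)-t|\le7\varepsilon$. We know that

$$\langle n(c(t)),y(\phi(t))\rangle=0,\qquad\langle n(y(\phi(t))),a(\phi(t))\rangle=0.$$

The strict monotonicity in (T) then gives

$$\langle n(c(t)),y(t)\rangle\ne0,\qquad\langle n(y(\phi(t))),a(t)\rangle\ne0.$$

Since $y\in\mathcal L_a$ and $a\in\mathcal L_c$, the pairs $(a,c)$ and $(c,y\circ\phi)$ are twisted, as is $(y,a)$. By Lemma 3.7(i),

$$\mathcal E_y=\mathcal E_{y\circ\phi}=\{w\circ\phi:w\in\mathcal E_y\}. \tag{3.3}$$

It follows that $\langle y,y\circ\phi\rangle$, $A=\langle n(y),y\circ\phi\rangle$ and $A'=\langle y,n(y\circ\phi)\rangle$ are constant. Moreover, $A\ne0$ by (T). The product rule for continuous curves of locally bounded variation gives

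$$A\,t+A'\,(\phi(t)-\phi(0))=0.$$

Hence $\phi$ is affine. Its displacement is bounded, so $\phi(t)=t+\delta$ with $0<|\delta|\le7\varepsilon$.

Since $\varepsilon$ is arbitrary, (3.3) shows that the translations preserving $\mathcal E_y$ form a dense subgroup of $\mathbb R$. For $\delta$ in this subgroup, $y(\cdot+\delta)\in\mathcal E_y$, so $\langle y(t),y(t+\delta)\rangle$ is independent of $t$. By continuity this holds for every $\delta$. $\square$

**Lemma 3.9.** *Some complete $\mathcal K$-trajectory in $\Omega$ is twisted.*

*Proof.* Fix a small $\varepsilon>0$. The constants in $O(\varepsilon)$ below depend only on $\kappa$, $L$ and $B$. In particular, they do not depend on the loop or its triangulation.

**Step 1. A disc of trajectories.** Let $x$ be a complete $\mathcal K$-trajectory in $\Omega$. By Lemma 2.4(i), there is $T>T_0$ with $\|x(T)-x(0)\|\le\varepsilon$. Close the arc $x|_{[0,T]}$ by its chord. By Lemma 3.3, this loop extends to a continuous map of a disc into $X$.

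Triangulate the disc finely, with the ends of the arc among the vertices. Assign to each vertex $v$ its image $z_v$, except that vertices inside the chord part of the boundary are assigned $x(T)$. Then $\|z_v-z_w\|=O(\varepsilon)$ for each edge $vw$. The boundary vertices $v_0,\dots,v_k$, in cyclic order, satisfy

$$z_{v_j}=x(r_j),\qquad0=r_0\le\dots\le r_k=T,\qquad r_{j+1}-r_j\le\varepsilon.$$

Choose a $C$-trajectory $x_v$ from each $z_v$, taking $x_{v_j}=x(r_j+\cdot)$. All have norm at least $3m$. Lemma 2.6 provides $B$-bi-Lipschitz time changes $\phi_{vw}$ with

$$\|x_v-x_w\circ\phi_{vw}\|=O(\varepsilon),\qquad\phi_{wv}=\phi_{vw}^{-1}. \tag{3.4}$$

For $j<k$ we may take $\phi_{v_jv_{j+1}}$ to be the identity.

By (2.5), if two points of one trajectory are $O(\varepsilon)$ apart, their time difference is either $O(\varepsilon)$ or greater than $T_0$. For small $\varepsilon$, a continuously varying time difference cannot pass from one case to the other. Evaluating at time zero, we conclude that for every triangle $uvw$ and every $t\ge0$,

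$$|\phi_{vw}(\phi_{uv}(t))-\phi_{uw}(t)|=O(\varepsilon),\qquad T+t-\phi_{v_kv_0}(t)\ge T_0. \tag{3.5}$$

**Step 2. Passage to complete trajectories.** Among the bi-Lipschitz time changes, those of bounded displacement form a normal subgroup. By (3.5), the composition around each triangle lies in this subgroup. The disc is simply connected, so the same holds around every closed edge path.

Let $\chi_v$ be the composition along a chosen edge path from $v_0$ to $v$. For $v_j$, choose $v_0v_1\cdots v_j$, so that $\chi_{v_j}$ is the identity. Then $\phi_{vw}\circ\chi_v-\chi_w$ is bounded for every edge. By the Arzelà–Ascoli theorem, there is a sequence $t_l\to\infty$ along which

$$x_v(\chi_v(t_l)+\cdot)\to y_v,\qquad\phi_{vw}(\chi_v(t_l)+\cdot)-\chi_w(t_l)\to\psi_{vw}$$

locally uniformly on $\mathbb R$, for all vertices and edges.

The $y_v$ are complete trajectories of norm at least $3m$, and the $\psi_{vw}$ are $B$-bi-Lipschitz time changes of $\mathbb R$. They satisfy (3.4) and (3.5) on all of $\mathbb R$. Also, $y_{v_0}$ is a $\mathcal K$-trajectory in $\Omega$, and $y_{v_j}=y_{v_0}(r_j+\cdot)$.

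**Step 3. A triangle that does not close.** Lemma 3.4 gives time changes $\psi^*_{vw}=\psi_{vw}+O(\varepsilon)$ such that $y_w\circ\psi^*_{vw}$ is abreast of $y_v$. Uniqueness in that lemma yields

$$\psi^*_{wv}=(\psi^*_{vw})^{-1},\qquad\psi^*_{v_jv_{j+1}}(t)=t-(r_{j+1}-r_j).$$

The composition around the boundary, starting at $v_k$, therefore sends $t$ to

$$\psi^*_{v_kv_0}(t)-T\le t-T_0+O(\varepsilon)<t.$$

It is not the identity. By simple connectivity, there are a triangle $uvw$ and a time $t$ with $\psi^*_{vw}(\psi^*_{uv}(t))\ne\psi^*_{uw}(t)$. These two times differ by $O(\varepsilon)$.

The paths $a=y_v\circ\psi^*_{uv}$ and $b=y_w\circ\psi^*_{uw}$ are abreast of $y_u$. At the first of the two times, $y_w$ is orthogonal to $n(a(t))$. By (T) it is not so at the second, that is, $\langle n(a(t)),b(t)\rangle\ne0$. Hence $y_u$ is twisted. Applying Lemma 3.7(iii) along edges shows that $y_{v_0}$ is twisted. $\square$

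We now drop the normalization and the restriction on the dimension.

**Theorem 3.10.** *Let $F:\mathcal K\to\mathcal H$ be continuous and pseudomonotone, as under Condition 2.1. Let $x:[0,\infty)\to\mathcal K$ be a precompact trajectory of (1.3). Let $\Omega$ be its limit set, $p$ the Chebyshev centre of $\Omega$, and $\mathcal H_0=\overline{\operatorname{span}}(\Omega-p)$.*

*Then $p\in\operatorname{Sol}(\mathcal K)$. There is a strongly continuous orthogonal group $U(s)=e^{-sS}$ on $\mathcal H_0$, with $S$ skew-adjoint and possibly unbounded, such that the following hold.*

(i) *The set $\Omega-p$ lies in the domain of $S$, and for a continuous function $h:\Omega\to(0,\infty)$,*

$$P_{\mathcal H_0}F(z)=h(z)\,S(z-p),\qquad z\in\Omega.$$

(ii) *There are $\xi\in\mathcal H_0$ and a bi-Lipschitz time change $\sigma$ with*

$$\lim_{t\to\infty}\|x(t)-p-U(\sigma(t))\xi\|=0,\qquad\Omega=p+\overline{\{U(s)\xi:s\in\mathbb R\}}.$$

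*Proof.* The assertion about $p$ is Lemma 2.4(ii). If $\Omega=\{p\}$, the rest is immediate. Otherwise normalize as at the start of this section.

We claim that $\Omega$ contains a complete $\mathcal K$-trajectory whose arc-length parametrization $y$ has translation-invariant inner products.

**Case 1.** Suppose that $\dim\mathcal H_0\le2$. By Lemma 3.2, any complete trajectory in $\Omega$ is a $C^1$ curve with nonzero velocity on the unit sphere of $\mathcal H_0$. It therefore runs around a circle in a fixed direction, and the claim holds.

**Case 2.** Suppose that $\dim\mathcal H_0\ge3$. The claim follows from Lemmas 3.8 and 3.9.

By Lemma 2.4(i), $y(\mathbb R)$ is dense in $\Omega$. The rule $U(s)y(t)=y(t+s)$ preserves inner products, so it extends linearly to a strongly continuous orthogonal group on $\mathcal H_0$. This group preserves $\Omega$. By Stone's theorem, its generator $-S$ is skew-adjoint. Lemma 3.2 gives

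$$U(s)z=z+\int_0^sn(U(r)z)\,dr$$

for $z\in y(\mathbb R)$, and by continuity for all $z\in\Omega$. Hence $z$ is in the domain of $S$, and $Sz=-n(z)$. This proves (i), with $h=\|G\|$ in the normalized coordinates.

For (ii), note that the compact set $\Omega\cup x([0,\infty))$ contains no solution. Otherwise Lemma 2.3 would make $x$ converge. We apply Lemma 2.6 to this set, with $D=\mathcal K$.

Choose $0<t_k\uparrow\infty$ and $\xi_k\in y(\mathbb R)$ with $\|x(t_k)-\xi_k\|\le2^{-k}d_0$. That lemma gives uniformly bi-Lipschitz time changes $\sigma_k$ such that

$$\|x(t_k+t)-U(\sigma_k(t))\xi_k\|\le2^{-k}Bd_0,\qquad t\ge0.$$

Set $\sigma(t)=t$ on $[0,t_1]$ and $\sigma(t)=\sigma(t_k)+\sigma_k(t-t_k)$ on $[t_k,t_{k+1}]$. Then $\sigma$ is bi-Lipschitz. With $\eta_k=U(-\sigma(t_k))\xi_k\in\Omega$, we have

$$\|x(t)-U(\sigma(t))\eta_k\|\le2^{-k}Bd_0,\qquad t_k\le t\le t_{k+1}.$$

Comparing two successive estimates at $t_{k+1}$ gives $\|\eta_{k+1}-\eta_k\|\le2^{1-k}Bd_0$. Thus $\eta_k$ converges to some $\xi\in\Omega$, and $\|x(t)-U(\sigma(t))\xi\|\to0$. This limit and the invariance of $\Omega$ give the formula for $\Omega$. $\square$

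**Corollary 3.11.** *If $F$ is continuous and pseudomonotone, every precompact complete trajectory of (1.3) has exactly the form $p+U(\sigma(t))\xi$. Here $p$ and $U$ are as in Theorem 3.10, and $\sigma$ is a bi-Lipschitz time change. This applies in particular to every periodic trajectory.*

*Proof.* Suppose that the trajectory $x$ is not constant. It lies in its limit set by Lemma 2.4(iii). Lemma 3.2 and Theorem 3.10 give $\dot x=-h(x)S(x-p)$. For $\sigma(t)=\int_0^th(x(r))\,dr$, the curve $U(-\sigma(t))(x(t)-p)$ has derivative zero. $\square$

**Example 3.12.** Infinite-dimensional limit sets and unbounded generators do occur. Regard $\ell^2(\mathbb C)$ as a real Hilbert space, and put

$$\mathcal K=\{z:|z_j|\le2^{-j}\text{ for all }j\},\qquad F(z)=h(z)(\mathrm i\omega_jz_j)_j,$$

where $h>0$ is continuous and $0<\omega_j\le j$. The set $\mathcal K$ is compact, and $F$ is continuous and pseudomonotone. Start at $(2^{-j})_j$. If the $\omega_j$ are rationally independent, the limit set is an infinite-dimensional torus. If $\omega_j=j$, it is a closed curve with dense linear span, and $S$ is unbounded.

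**Example 3.13.** The theorem fails for smooth quasimonotone operators, that is, if the first inequality in (2.1) is made strict. In $\mathbb R^3$, let $\gamma(t)$ be the unit vector in the direction $(\cos t,\sin t,\varepsilon\cos3t)$. Note that $\gamma(t+\pi)=-\gamma(t)$.

Fix a thin neighbourhood $N$ of the equator, and take $\varepsilon>0$ small. For $y\in N$, the function $t\mapsto\langle\gamma'(t),y\rangle$ is $C^1$-close to a sinusoid. It therefore has exactly two zeros per period, both simple and $\pi$ apart. Its sign is that of $\sin(s(y)-t)$ for a smooth angle $s(y)$, and $s(\gamma(t))=t$.

Put $F(y)=-\chi(y)\gamma'(s(y))$, where $\chi\ge0$ is smooth, supported in $N$, and equal to $1$ on $\gamma$. The numbers $\langle F(x),y-x\rangle$ and $\langle F(y),x-y\rangle$ are never both positive, so $F$ is quasimonotone. Yet $\gamma$ is a nonplanar periodic trajectory, whereas orbits of one-parameter rotation groups in $\mathbb R^3$ are planar.

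## 4. Application to the inertial viscosity extragradient method

We return to (1.2). In addition to Condition 2.1, we impose the following.

**Condition 4.1.** (i) $f$ is defined on $\mathcal H\times\mathcal H$, $f(x,\cdot)$ is convex and continuous, and $f(\cdot,y)$ is upper semicontinuous on $\mathcal K$ for $y\in\mathcal K$. There are $c_1,c_2>0$ with

$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2,\qquad x,y,z\in\mathcal H.$$

(ii) $EP(f,\mathcal K)\ne\emptyset$, $V:\mathcal H\to\mathcal H$ is a contraction with constant $\alpha<1$, and $0<\tau\le1/2$.

(iii) $\alpha_i\in(0,1)$, $\sum\alpha_i=\infty$, $\theta_i\ge0$ and $\theta_i\|x_i-x_{i-1}\|=o(\alpha_i)$.

(iv) $0<\lambda_i\to0$ and $\alpha_i/\lambda_i\to0$.

Items (i)–(iii) follow from the assumptions of [13]. The solution set is closed and convex, and we write $u$ for the unique fixed point of $P_{EP(f,\mathcal K)}V$. A *rigid rotation* will mean a nonconstant precompact complete trajectory of (1.3) of the form in Corollary 3.11.

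**Theorem 4.2.** *Assume Conditions 2.1 and 4.1, and let $\{x_i\}$ be a precompact sequence generated by (1.2). Each strong cluster point either solves (1.1), or lies on a rigid rotation about a solution, all of whose points are cluster points. If (1.3) has no rigid rotation, then $x_i\to u$ strongly.*

*Proof.* We use the interpolation method of stochastic approximation [1]. We have $\|w_i-x_i\|=O(\alpha_i)=o(\lambda_i)$. Since $\operatorname{dist}(x_{i+1},\mathcal K)\le(1-\tau)\operatorname{dist}(w_i,\mathcal K)$, it follows that $\operatorname{dist}(x_i,\mathcal K)\to0$.

The extragradient estimate [13, (3.10)] states that, for $y\in\mathcal K$,

$$\|z_i-y\|^2\le\|w_i-y\|^2-(1-2\lambda_ic_1)\|w_i-y_i\|^2-(1-2\lambda_ic_2)\|z_i-y_i\|^2+2\lambda_if(y_i,y). \tag{4.1}$$

Taking $y=u$ shows that $\{y_i\}$ and $\{z_i\}$ are bounded. Pseudomonotonicity and Condition 4.1(i) also give

$$f(x,y)\le f(u,y)+c_1\|x-u\|^2+c_2\|u-y\|^2,\qquad x\in\mathcal K,\ y\in\mathcal H. \tag{4.2}$$

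Hence $f(y_i,y)$ is bounded above, uniformly for $y$ in compact sets. Taking $y=P_{\mathcal K}w_i$ in (4.1) now gives $\|y_i-x_i\|\to0$. Moreover, for large $i$,

$$\|x_{i+1}-y\|^2\le\|x_i-y\|^2+2\tau\lambda_i\,(f(y_i,y)+o(1)), \tag{4.3}$$

uniformly for $y$ in bounded subsets of $\mathcal K$.

Put $t_i=\tau\sum_{j<i}\lambda_j$, so that $t_i\to\infty$. Define $\bar x=x_i$ on $[t_i,t_{i+1})$. Summing (4.3) with $y=P_{\mathcal K}x_j$ gives

$$\|x_k-x_j\|\le2\operatorname{dist}(x_j,\mathcal K)+O\big(\sqrt{t_k-t_j}\big)$$

for large $j$ and all $k\ge j$. Thus the translates of $\bar x$ are asymptotically equicontinuous.

Suppose that $x_{i_l}\to q$. A subsequence of $\bar x(t_{i_l}+\cdot)$ converges locally uniformly on $\mathbb R$ to a continuous curve $x$. This curve consists of cluster points, and $x(0)=q$. By (4.3), upper semicontinuity and Fatou's lemma,

$$\|x(t)-y\|^2-\|x(s)-y\|^2\le2\int_s^tf(x(r),y)\,dr,\qquad s\le t,\ y\in\mathcal K. \tag{4.4}$$

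By (4.2) and compactness, the functions $f(x(r),\cdot)$ have a common upper bound on balls of a fixed small radius about $x(r)$. Convexity gives $f(x(r),y)\le M\|y-x(r)\|$ on these balls, for a constant $M$. Taking $y=x(s)$ in (4.4), we obtain $\max_{s\le r\le t}\|x(r)-x(s)\|\le2M(t-s)$ for small $t-s$. So $x$ is Lipschitz.

At each differentiability point, (4.4) yields $\langle\dot x,x-y\rangle\le f(x,y)$ for all $y\in\mathcal K$. Replace $y$ by $x+\mu(y-x)$, divide by $\mu$, and let $\mu\downarrow0$. By (B2), $x$ satisfies (2.2). Corollary 3.11 proves the first assertion.

If there is no rigid rotation, all cluster points are solutions. Then $\limsup\langle V(u)-u,x_i-u\rangle\le0$. By (4.1), for large $i$,

$$\|x_{i+1}-u\|^2\le\|w_i-u\|^2\le(1-2(1-\alpha)\alpha_i)\|x_i-u\|^2+2\alpha_i\langle V(u)-u,x_i-u\rangle+o(\alpha_i).$$

Lemma 2.7 gives $x_i\to u$. $\square$

The rotating alternative cannot be omitted, even for power-law parameters.

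**Example 4.3.** Let $\mathcal K=\mathcal H=\mathbb C$ and $f(x,y)=\langle F(x),y-x\rangle$, where

$$F(re^{\mathrm i\varphi})=\frac{\mathrm i\,re^{\mathrm i\varphi}}{2+\cos\varphi}.$$

This operator is Lipschitz and pseudomonotone, and $EP(f,\mathcal K)=\{0\}$. For a large integer $N$, write $k=i+N$ and choose

$$V\equiv4,\qquad\theta_i=0,\qquad\alpha_i=k^{-1},\qquad\lambda_i=k^{-2/3},\qquad x_0=x_1=1.$$

Put $x_i=r_ie^{\mathrm i\varphi_i}$. As long as $1/2\le r_i\le3/2$, expansion of (1.2) gives

$$r_{i+1}=r_i+\alpha_i(4\cos\varphi_i-r_i)+O(k^{-4/3}),\qquad\varphi_{i+1}=\varphi_i-\frac{\tau\lambda_i}{2+\cos\varphi_i}+O(k^{-1}),$$

with constants independent of $N$. The function $\psi(\varphi)=7\sin\varphi+\sin2\varphi$ satisfies $\psi'=(4\cos\varphi-1)(2+\cos\varphi)$. Hence $q_i=r_i-1+\tau^{-1}k^{-1/3}\psi(\varphi_i)$ satisfies

$$q_{i+1}=(1-\alpha_i)q_i+O(k^{-4/3}).$$

By induction, $|r_i-1|=O(N^{-1/3})$ for all $i$, so the expansions remain valid. Lemma 2.7 then gives $|x_i|\to1$.

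All the stated hypotheses of [13, Theorem 3.8] hold here. That theorem therefore needs a further restriction on the steps, and $\alpha_i/\lambda_i\to0$ is not enough.

## 5. Conclusions

For a continuous pseudomonotone operator in a real Hilbert space, every precompact trajectory is asymptotic, after a bi-Lipschitz change of time, to an orbit of an orthogonal group centred at a solution. The rigidity known for monotone flows thus holds without nonexpansiveness, while Example 3.13 shows that it fails under quasimonotonicity. Under Conditions 2.1 and 4.1, such rotations are the only obstruction to strong convergence of precompact sequences generated by (1.2).

The proof uses both precompactness and the continuity of the diagonal gradient. It does not cover trajectories that are merely bounded, or bifunctions that fail (B2).
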